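\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Tight Gaps Between the Sampling Modes\\ of MAP-Based Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ol}{\overline}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\MAPTD}{MAP\mbox{-}TD}
\DeclareMathOperator{\MLETD}{MLE\mbox{-}TD}
\DeclareMathOperator{\SMN}{SMN}
\DeclareMathOperator{\AN}{AN}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a teacher presents $0,1$-labeled examples to a learner who
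regards them as a random sample and answers with the most probable concept.
The learner may take the sample to be ordered or unordered, and to be drawn
with or without replacement. Simon and Telle expressed the number of examples
needed by an optimally parameterized learner as a matching number, and they
showed that this number can depend on the sampling mode. We determine how
strong the dependence can be. First, the four matching numbers form a chain.
Second, for any two modes and all sufficiently large $d$, we find the largest
cost in one mode of a class that has cost at most $d$ in the other one, up to
a single example. Whenever a gap is possible, a powerset is a worst case to
within this accuracy. Thus $d$ examples with replacement can always be traded
for $\rho d+O(\log d)$ examples without replacement, where $\rho=1.0610\ldots$
is an explicit constant. Likewise, $d$ ordered examples can be traded
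for $(0.227\ldots+o(1))\,d\log_2 d$ unordered ones. Both constants are optimal.
We also show that the antichain number, a known upper bound, never exceeds the
largest MAP-teaching dimension by more than $1$. Our main tool is a sharp
inequality of the Pl\"unnecke type for the projections of a concept class.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A model of \emph{machine teaching} specifies how a learner interprets examples
that a helpful teacher has selected. Its teaching dimension is the number of
examples that suffice for every concept in a given class $C$. Well studied
instances are the classical model~\cite{GK1995}, recursive
teaching~\cite{ZLHZ2011} and no-clash teaching~\cite{KSZ2019}.

We are concerned with the probabilistic model of Simon and Telle~\cite{ST2024},
which extends a model of Ferri et al.~\cite{FHT2022}. A \emph{MAP-learner} is
equipped with priors and conditional likelihoods and returns the concept of
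maximum a-posteriori probability. An \emph{MLE-learner} has uniform priors.
The likelihood of a collection of examples depends on the \emph{sampling mode}:
sampling is ordered ($O$) or unordered ($\ol{O}$), and it is done with
replacement ($R$) or without ($\ol{R}$). For a mode $A$, the teaching dimensions
of the best learners are denoted by $\MAPTD^A(C)$ and $\MLETD^A(C)$.

The central result of~\cite{ST2024} deals with binary concepts and labeled
examples. It identifies $\MAPTD^A(C)$ with a \emph{saturating matching number}
$\SMN^A(C)$ for each $A\neq(O,R)$, while the mode $(O,R)$ leads to the same
teaching dimension as $(\ol{O},R)$. It is noted there that, among the four
matching numbers, $\SMN^{O,R}$ is the smallest and $\SMN^{\ol{O},\ol{R}}$ is the
largest. It is also shown that any two of them differ on some class; the class
that is worked out has value $2$ in one mode and a value above $2$ in the other.
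This leaves open how the two middle numbers are related, and how large any of
the gaps can be. The subsequent paper~\cite{ST2025} compares
$\SMN^{\ol{O},\ol{R}}$ with a number of other parameters, but stays within this
one mode.

Let $h$ be the binary entropy function. We define $\delta,\gamma\in(0,1/2)$
and $\rho$ by
\begin{equation} \label{eq:constants}
h(\delta)+\delta=1\ ,\quad \arsinh(\gamma)+\gamma\arsinh(1/\gamma)=\ln2\ ,\quad
\rho=\delta/\gamma \enspace .
\end{equation}
Numerically, $\delta\approx0.22709$, $\gamma\approx0.21403$ and
$\rho\approx1.0610$. We prove the following for binary classes and labeled
examples. None of the bounds depends on the size of the class or of its domain.
\begin{enumerate}
\item
The matching numbers form a chain:
\[
\SMN^{O,R}(C)\le\SMN^{O,\ol{R}}(C)\le\SMN^{\ol{O},R}(C)
\le\SMN^{\ol{O},\ol{R}}(C) \enspace .
\]
The middle inequality is the new one (Section~\ref{subsec:chain}).
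\item
The antichain number $\AN(C)$ is at most $\MAPTD^{\ol{O},\ol{R}}(C)+1$. Hence
there is no class on which the bound $\MLETD^{\ol{O},\ol{R}}(C)\le\AN(C)$
from~\cite{ST2024} can be improved by more than $1$. For large powersets, this
was known from~\cite{ST2025} (Section~\ref{subsec:antichain}).
\item
Our main result is that \emph{powersets are extremal up to one example}. Let
mode $A$ precede mode $B$ in the chain, let $d$ be sufficiently large and
let $P_m$ be the largest powerset with $\SMN^A(P_m)\le d$. Then every class $C$
satisfies
\[ \SMN^A(C)\le d\ \Longrightarrow\ \SMN^B(C)\le\SMN^B(P_m)+1 \enspace . \]
This yields the worst-case gap for every pair of modes
(Section~\ref{sec:extremal}). In particular:
\begin{enumerate}
\item
If $\MAPTD^{\ol{O},R}(C)=d$, then
$\MAPTD^{\ol{O},\ol{R}}(C)\le\rho d+O(\log d)$. Asymptotically, replacement
never saves as much as $6\%$ of the examples.
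\item
If $\MAPTD^{O,\ol{R}}(C)=d$, then
$\MAPTD^{\ol{O},\ol{R}}(C)\le(\delta+o(1))\,d\log_2d$ and
$\MAPTD^{\ol{O},R}(C)\le(\gamma+o(1))\,d\log_2d$.
\item
None of the constants $\rho,\delta,\gamma$ can be lowered. The same statements
hold for $\MLETD$.
\end{enumerate}
\end{enumerate}

\paragraph{Technique and Related Work.}
By Hall's theorem, the matching numbers are governed by the ratios between the
size of a subclass and the number of $k$-element samples that it realizes. We
must compare the worst such ratios for different values of $k$, and these may
be attained by different subclasses. Theorem~\ref{th:pluennecke} provides a
sharp comparison.

This theorem has the shape of Pl\"unnecke's inequality for magnification
ratios~\cite{P1970}, strengthened by binomial coefficients that are essential
for our purpose. Murphy, Palsson and Petridis~\cite{MPP2013} obtained such a
strengthening, in a more general class of graphs, for the first and the last
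magnification ratio. We need it for two intermediate ones. H{\aa}vardstun
et al.~\cite{HKST2024} found the exact minimum number of realizable samples for
a class of given size over a given domain. In our terms, this concerns the
comparison with $k=0$. The matching number of the powerset in mode
$(\ol{O},\ol{R})$, and thereby the constant $\delta$, is essentially known
from~\cite{MSSZ2022,ST2025}.

Our proof uses entropy and borrows several ideas. Couplings of maximum entropy
and an entropic view of magnification ratios appear in the work of Lau and
Nair~\cite{LN2023}; see also~\cite{NNZ2026}. The use of conditionally
independent copies is known from~\cite{ZY1998}. Random interpolation between
two coupled objects is familiar from displacement convexity on
graphs~\cite{GRST2012,S2020}.

\section{Definitions and Notations} \label{sec:definitions}

After some general notation, Section~\ref{subsec:smn} recalls what we need
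from~\cite{ST2024}, and Section~\ref{subsec:load} introduces the quantities
that our proofs work with.

\paragraph{Concept Classes and Samples.}
A \emph{concept class} $C$ is a set of at least two functions $c:X\to\{0,1\}$
on a finite domain $X$. Subclasses may be smaller. We always write $n=|X|$.
The \emph{powerset} $P_m$ consists of all concepts over a domain of size $m$.
A concept $c$ is \emph{consistent} with a collection of examples from
$X\times\{0,1\}$ if each of them has the form $(x,c(x))$. A collection is
\emph{realizable} by $C'\seq C$ if some $c\in C'$ is consistent with it.
A \emph{$k$-sample} is a set of $k$ examples with distinct instances, and
$N_k(C')$ is the number of $k$-samples that are realizable by $C'$.

\paragraph{Entropy.}
We write $\log$ for the logarithm to base $2$, so that
$h(x)=-x\log x-(1-x)\log(1-x)$. The entropy $H$ of a random variable is taken
to base $e$. We use Shearer's inequality~\cite{CGFS1986} in the following form.
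If $V$ is a random vector with $r$ components, then the average entropy of its
subvectors with $j$ components is at least $\frac{j}{r}H(V)$.

\subsection{Sampling Modes and Saturating Matchings} \label{subsec:smn}

An \emph{input} in mode $(O,R)$, $(O,\ol{R})$, $(\ol{O},R)$ or $(\ol{O},\ol{R})$
is, respectively, a sequence, a repetition-free sequence, a multiset or a set
of examples. Its size is counted with multiplicities, and it may be empty.
We order the modes by
\[ (O,R)\prec(O,\ol{R})\prec(\ol{O},R)\prec(\ol{O},\ol{R}) \enspace . \]

\begin{definition}[Saturating Matching Number and Antichain Number]
$\SMN^A(C)$ is the least $d$ for which some injective mapping assigns to
each $c\in C$ an input in mode $A$ that has size at most $d$ and that $c$ is
consistent with. We obtain $\SMN^A_{\neq\eset}(C)$ by forbidding the empty input.
We obtain $\AN(C)$ by taking $A=(\ol{O},\ol{R})$ and requiring that the assigned
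sets form an antichain.
\end{definition}

\noindent
Learners and teachers enter this paper only through the following result.

\begin{theorem}[\cite{ST2024}] \label{th:source}
For every concept class $C$ and every mode $A\neq(O,R)$, we have
\[
\MAPTD^A(C)=\SMN^A(C)\ \mbox{ and }\
\MLETD^A(C)=\SMN^A_{\neq\eset}(C)\le\SMN^A(C)+1 \enspace .
\]
Both teaching dimensions have the same value in mode $(O,R)$ as in mode
$(\ol{O},R)$. Moreover, $\MLETD^{\ol{O},\ol{R}}(C)\le\AN(C)$.
\end{theorem}

For $0\le k\le d$, let $w^A_k(d)$ be the number of inputs in mode $A$ of size
at most $d$ whose set of distinct entries is a prescribed $k$-sample. Then
\[
w_k^{\ol{O},\ol{R}}(d)=1\ ,\quad w_k^{\ol{O},R}(d)=\binom{d}{k}\ ,\quad
w_k^{O,\ol{R}}(d)=k!\le w_k^{O,R}(d) \enspace .
\]
Hall's theorem takes the following form.

\begin{remark} \label{rem:hall}
$\SMN^A(C)\le d$ holds if and only if
\begin{equation} \label{eq:hall}
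\forall C'\seq C:\ |C'|\le\sum_{k=0}^{d}w_k^A(d)\,N_k(C') \enspace .
\end{equation}
The condition for $\SMN^A_{\neq\eset}(C)\le d$ is obtained by omitting the
term $k=0$.
\end{remark}

\subsection{The Load of a Concept Class} \label{subsec:load}

\begin{definition}[Load]
For $0\le k\le n$, the \emph{load} and the \emph{relative load} of $C$ at
level $k$ are
\[
\lambda_k(C)=\max_{\eset\neq C'\seq C}\frac{|C'|}{N_k(C')}\quad\mbox{and}\quad
\mu_k(C)=\frac{\lambda_k(C)}{\vp_k(n)}\ ,\quad\mbox{where }\
\vp_k(n)=\frac{2^{n-k}}{\binom{n}{k}} \enspace .
\]
The definition applies to subclasses as well, with $\lambda_k(\eset)=0$.
\end{definition}

Note that $\vp_k(n)=|P_n|/N_k(P_n)$. We will repeatedly use that
\begin{equation} \label{eq:phi}
\vp_k(k)=1\quad\mbox{and}\quad
\frac{\vp_k(i)}{\vp_k(i-1)}=\frac{2(i-k)}{i}\ \mbox{ for $i>k$} \enspace .
\end{equation}
Thus $\vp_k(i)$ is non-increasing for $k\le i\le2k$ and non-decreasing
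for $i\ge2k$.

\begin{remark} \label{rem:load}
\mbox{}
\begin{enumerate}
\item[(a)]
For $C'\seq C$ and $0\le k<n$, we have
\begin{equation} \label{eq:double-counting}
(n-k)N_k(C')\le(k+1)N_{k+1}(C')\le2(n-k)N_k(C') \enspace .
\end{equation}
\item[(b)]
$\mu_0(C)\le\mu_1(C)\le\ldots\le\mu_n(C)\le1$. In particular,
$\lambda_k(C)\le\vp_k(n)$.
\item[(c)]
$\lambda_k(C_1\cup C_2)\le\lambda_k(C_1)+\lambda_k(C_2)$.
\item[(d)]
If $\lambda_k(C)\le1$, then $\SMN^{\ol{O},\ol{R}}(C)\le\AN(C)\le k$.
\end{enumerate}
\end{remark}

\begin{proof}
A realizable $k$-sample has one or two realizable extensions to each of the
other $n-k$ instances. A realizable $(k+1)$-sample arises in this way exactly
$k+1$ times. This gives~(a). Since $\vp_k(n)/\vp_{k+1}(n)=2(n-k)/(k+1)$ and
$N_n(C')=|C'|$, assertion (b) follows from the right inequality
in~(\ref{eq:double-counting}). For (c), note that
$|C'\cap C_i|\le\lambda_k(C_i)N_k(C')$ for $i=1,2$. In (d), Hall's theorem
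assigns distinct $k$-samples to the concepts, and these form an antichain.
\end{proof}

\section{Basic Relations Between the Parameters} \label{sec:basic}

The two results of this section rest on double counting.

\subsection{The Sampling Modes Form a Chain} \label{subsec:chain}

\begin{theorem} \label{th:chain}
If $A\prec B$, then $\SMN^A(C)\le\SMN^B(C)$ and
$\SMN^A_{\neq\eset}(C)\le\SMN^B_{\neq\eset}(C)$ for every concept class $C$.
\end{theorem}

\begin{proof}
For the first two and for the last two modes, it suffices to compare the
weights in~(\ref{eq:hall}). Let therefore $A=(O,\ol{R})$ and $B=(\ol{O},R)$, and
let $d\ge1$ be the value of the parameter in mode $B$. If $d\ge n$, we assign to
each concept the list of all its examples. Suppose that $d<n$. By
Remark~\ref{rem:hall}, both assertions follow if we show
\begin{equation} \label{eq:chain}
\sum_{k=1}^{d}\left(\binom{d}{k}-k!\right)N_k(C')\le0
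\end{equation}
for all $C'\seq C$. Since $n\ge d+1$, the left inequality
in~(\ref{eq:double-counting}) shows that $N_k(C')/\binom{d+1}{k}$ is
non-decreasing for $k\le d$. Hence
$N_k(C')\le\binom{d+1}{k}N_d(C')/(d+1)$, and (\ref{eq:chain}) is implied by
\[
\sum_{k=1}^{d-1}\max\left\{0,\binom{d}{k}-k!\right\}\binom{d+1}{k}
\le(d+1)(d!-1) \enspace .
\]
For $d=1,2,3,4$, this reads $0\le0$, $3\le3$, $14\le20$ and $55\le115$.
For $d\ge5$, Vandermonde's identity bounds the left-hand side by
$\binom{2d+1}{d}-(d+1)$. It remains to check $\binom{2d+1}{d}\le(d+1)!$. This is
true for $d=5$, and the binomial coefficient grows by a factor below $4$
when $d$ is increased by~$1$.
\end{proof}

\noindent
The chain can collapse at any prescribed value:

\begin{example} \label{ex:collapse}
Fix $d\ge1$ and let $C$ consist of the concepts with exactly $d$ positive
examples. Presenting these examples shows that $\SMN^{\ol{O},\ol{R}}(C)\le d$.
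There are at most $2(2n)^{d-1}$ sequences of length below $d$, which is less
than $|C|=\binom{n}{d}$ if $n$ is large. Then all four matching numbers equal $d$.
\end{example}

The restriction to labeled examples cannot be dropped. The general setting
of~\cite{ST2024} admits six concepts and two observations such that every
concept is consistent with both observations. There are six multisets of size
at most $2$, but only five repetition-free sequences in total. Hence
$\SMN^{\ol{O},R}=2$, whereas no saturating matching exists without replacement.

\subsection{The Antichain Bound Is Always Nearly Tight} \label{subsec:antichain}

\begin{theorem} \label{th:antichain}
Every concept class $C$ satisfies $\AN(C)\le\SMN^{\ol{O},\ol{R}}(C)+1$.
\end{theorem}

\begin{proof}
Set $\ell=\SMN^{\ol{O},\ol{R}}(C)+1$. As $\AN(C)\le n$, we may assume that
$n\ge\ell$. By Remark~\ref{rem:load}(d), it suffices to show that
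$\lambda_\ell(C)\le1$.
\begin{description}
\item[Case 1:] $n\ge3\ell-1$. \\
By~(\ref{eq:double-counting}), we have $N_{k+1}(C')\ge2N_k(C')$ for all $k<\ell$.
Together with~(\ref{eq:hall}), this gives
$N_\ell(C')\ge\sum_{k<\ell}N_k(C')\ge|C'|$ for all $C'\seq C$.
\item[Case 2:] $\ell\le n\le3\ell-2$. \\
By Remark~\ref{rem:load}(b) and~(\ref{eq:phi}), we have
$\lambda_\ell(C)\le\max\{1,\vp_\ell(3\ell-2)\}$. We therefore need that
$\binom{3\ell-2}{\ell}\ge4^{\ell-1}$. This holds for $\ell=1$. In the step
from $\ell$ to $\ell+1$, the binomial coefficient is multiplied by
$\frac{3\ell+1}{\ell+1}\cdot\frac{3\ell}{2\ell}\cdot\frac{3\ell-1}{2\ell-1}
\ge\frac92$. \qedhere
\end{description}
\end{proof}

\noindent
In view of Theorem~\ref{th:source}, we have shown:

\begin{corollary} \label{cor:chain}
Every concept class $C$ satisfies
\begin{eqnarray*}
\MAPTD^{O,\ol{R}}(C) & \le & \MAPTD^{O,R}(C)\ =\ \MAPTD^{\ol{O},R}(C) \\
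& \le & \MAPTD^{\ol{O},\ol{R}}(C)\ \le\ \AN(C)\ \le\
\MAPTD^{\ol{O},\ol{R}}(C)+1 \enspace ,
\end{eqnarray*}
and the same is true with $\MLETD$ in place of $\MAPTD$.
\end{corollary}

\section{A Comparison of the Loads at Different Levels} \label{sec:loads}

We now prepare the bounds in the opposite direction. A matching in a powerful
mode uses each $k$-sample many times. In order to pass to a weaker mode, we
must know how fast the load decreases when the samples get larger. The
inequalities~(\ref{eq:double-counting}) leave an uncertainty of a factor $2$ per
level, which is too much when the levels are far apart.

\subsection{An Inequality of the Pl\"unnecke Type} \label{subsec:pluennecke}

\begin{theorem} \label{th:pluennecke}
Let $0\le k\le\ell<n$ and $\theta=\frac{n-\ell}{n-k}$. Then every
$C\seq\{0,1\}^X$ satisfies
\begin{equation} \label{eq:pluennecke}
\binom{n}{\ell}\lambda_\ell(C)\le
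\left(\binom{n}{k}\lambda_k(C)\right)^{\theta}
\quad\mbox{or, equivalently,}\quad \mu_\ell(C)\le\mu_k(C)^\theta \enspace .
\end{equation}
\end{theorem}

The two forms are equivalent because $(2^{n-k})^\theta=2^{n-\ell}$. Equality holds
for the powerset and for a single concept. For comparison, the classical form
of Pl\"unnecke's inequality reads $\lambda_\ell\le\lambda_k^\theta$. It cannot bring
a load above $1$ down to $1$.

The proof needs the following lemma. It is the special case for uniform
matroids of a result by Cryan, Guo and Mousa~\cite{CGM2019}. We include a
short proof.

\begin{lemma} \label{lem:slice}
Let $J$ be an arbitrarily distributed random $j$-element subset of $X$, where
$j\ge1$. For $i\le j$, let $J_i$ be a uniformly chosen $i$-element subset of $J$.
Then
\[
\ln\binom{n}{i}-H(J_i)\le\frac{i}{j}\left(\ln\binom{n}{j}-H(J)\right) \enspace .
\]
\end{lemma}

\begin{proof}
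List the elements of $J$ in a uniformly random order $x_1,\ldots,x_j$. We may
take $J_i=\{x_1,\ldots,x_i\}$. Then $H(x_1,\ldots,x_i)=H(J_i)+\ln i!$, so that
\[
\ln\binom{n}{i}-H(J_i)=\sum_{t=1}^{i}\Delta_t\quad\mbox{with}\quad
\Delta_t=\ln(n-t+1)-H(x_t|x_1,\ldots,x_{t-1}) \enspace .
\]
It suffices to show that $\Delta_t\le\Delta_{t+1}$. Condition on any values of
$x_1,\ldots,x_{t-1}$ and set $r=n-t+1$. Then $x_t$ and $x_{t+1}$ are distinct
elements of a fixed $r$-element set, and they have the same distribution $p$.
Let $p_2$ be their joint distribution. By Jensen's inequality,
\[
H(x_{t+1}|x_t)-H(x_t)=\mathbb{E}\ln\frac{p(x_t)p(x_{t+1})}{p_2(x_t,x_{t+1})}
\le\ln\sum_{x\neq y}p(x)p(y)\le\ln\frac{r-1}{r} \enspace .
\]
Averaging over $x_1,\ldots,x_{t-1}$ yields $\Delta_t\le\Delta_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pluennecke}]
Fix a non-empty $C'\seq C$ and set $\lambda=\lambda_k(C)$. We will construct a
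random $\ell$-sample $U$ that is realizable by $C'$ and has large entropy.

Consider the network with an arc of capacity $1$ from the source to each
$c\in C'$, an arc of infinite capacity from $c$ to each $k$-sample that $c$ is
consistent with, and an arc of capacity $\lambda$ from each $k$-sample to the
sink. A cut that has exactly the concepts of $C''\seq C'$ on the source side
has capacity at least $|C'\sm C''|+\lambda N_k(C'')\ge|C'|$. Hence there is a
flow of value $|C'|$. Dividing it by $|C'|$, we obtain a random pair $(c,S)$ in
which $c$ is uniform on $C'$ and consistent with the $k$-sample $S$, and in which
no value of $S$ has probability above $\lambda/|C'|$. Thus
\begin{equation} \label{eq:marginals}
H(c)=\ln|C'|\quad\mbox{and}\quad H(S)\ge\ln|C'|-\ln\lambda \enspace .
\end{equation}
Call a joint distribution \emph{admissible} if it has these two marginal
distributions and is supported on consistent pairs. The admissible
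distributions form a non-empty compact set. From now on, let $(c,S)$ be
distributed according to one that \emph{maximizes $H(c,S)$}.

Given $(c,S)$, choose uniformly a set $Y$ of $\ell-k$ instances among the $n-k$
instances that do not occur in $S$. There are $q=\binom{n-k}{\ell-k}$ choices. Set
\[ U=S\cup\{(x,c(x)):x\in Y\} \enspace . \]
\begin{description}
\item[Claim 1:] $H(U)\ge H(c,U)+H(S,U)-H(c,S)-\ln q$.
\item[Proof of Claim 1:]
Given $U$, draw $c'$ and $S'$ independently from the conditional distributions
of $c$ and of $S$, respectively. Then
\[ H(c',S',U)=H(c,U)+H(S,U)-H(U) \enspace . \]
The concept $c'$ is consistent with $U$, and $S'\seq U$. Hence the distribution
of $(c',S')$ is admissible, and maximality gives $H(c',S')\le H(c,S)$. Given
$(c',S')$, at most $q$ values of $U$ are possible. It follows that
$H(c',S',U)\le H(c,S)+\ln q$.
\item[Claim 2:] $H(U|S)\ge\ln q+(1-\theta)H(c|S)$.
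\item[Proof of Claim 2:]
Condition on a value of $S$. Then $c$ is determined by its labels on the other
$n-k$ instances, and $Y$ is uniform and independent of $c$. The sample $U$
carries the same information as $Y$ together with the labels of $c$ on $Y$.
Since $\frac{\ell-k}{n-k}=1-\theta$, the claim follows from Shearer's inequality.
\item[Claim 3:] $H(U|c)\ge\ln\binom{n}{\ell}-\theta\ln\binom{n}{k}+\theta H(S|c)$.
\item[Proof of Claim 3:]
Condition on a value of $c$. Then $S$ carries the same information as the
set $J$ of instances that do not occur in $S$, and $U$ carries the same
information as $J\sm Y$. The latter is a uniformly chosen subset of $J$ of size
$n-\ell$. Apply Lemma~\ref{lem:slice} with $j=n-k$ and $i=n-\ell$.
\end{description}
Let $I=H(c)+H(S)-H(c,S)$, so that $I+H(c|S)=H(c)$ and $I+H(S|c)=H(S)$.
The three claims and~(\ref{eq:marginals}) yield
\begin{eqnarray*}
\ln N_\ell(C')\ \ge\ H(U) & \ge & I+H(U|c)+H(U|S)-\ln q \\
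& \ge & (1-\theta)H(c)+\theta H(S)+\ln\binom{n}{\ell}-\theta\ln\binom{n}{k} \\
& \ge & \ln|C'|+\ln\binom{n}{\ell}-\theta\ln\left(\binom{n}{k}\lambda\right)
\enspace .
\end{eqnarray*}
As $C'$ was arbitrary, this is~(\ref{eq:pluennecke}).
\end{proof}

\subsection{Eliminating the Size of the Domain} \label{subsec:comparison}

Theorem~\ref{th:pluennecke} compares $C$ with the powerset over its own domain.
The next result compares it with a smaller powerset $P_M$. It also allows the
class to be spread over a window of levels, provided that the window is narrow
relative to its distance from level $\ell$.

\begin{theorem} \label{th:comparison}
Let $0\le k_0\le k_1\le\ell$ and $M\ge1$ be integers with $2\ell\le M\le n$ and
\begin{equation} \label{eq:window}
\ell-k_1\ge(\ell-k_0)\ln2 \enspace .
\end{equation}
Suppose that $C=C_{k_0}\cup\ldots\cup C_{k_1}$, where
$\lambda_k(C_k)\le a_k\vp_k(M)$ for each $k$, and suppose that
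$a:=a_{k_0}+\ldots+a_{k_1}\le1$. Then $\lambda_\ell(C)\le\sqrt{a}\cdot\vp_\ell(M)$.
\end{theorem}

\begin{proof}
Set $\theta=\frac{n-\ell}{n-k_0}$ and note that $\frac12\le\theta\le1$. For
$M<i\le n$, set $u_i=2(i-\ell)/i$ and $v_i=2(i-k_1)/i$. All products below range
over these $i$. By~(\ref{eq:phi}), we have $\vp_\ell(n)=\vp_\ell(M)\prod u_i$, and
$\vp_k(n)\ge\vp_k(M)\prod v_i$ for $k\le k_1$. Parts (c) and (b) of
Remark~\ref{rem:load} give
\[
\mu_{k_0}(C)\le\sum_k\mu_{k_0}(C_k)\le\sum_k\mu_k(C_k)\le a\prod v_i^{-1}
\enspace .
\]
From Theorem~\ref{th:pluennecke}, we get
\[
\lambda_\ell(C)=\vp_\ell(n)\,\mu_\ell(C)\le
a^\theta\,\vp_\ell(M)\prod u_iv_i^{-\theta} \enspace .
\]
Here $a^\theta\le\sqrt a$. It remains to show that $u_i\le v_i^\theta$. Using
$\ln t\ge1-1/t$, then~(\ref{eq:window}) and finally $v_i\le2$, we obtain
\[
\ln v_i-\ln u_i=\ln\frac{i-k_1}{i-\ell}\ge\frac{\ell-k_1}{i-k_1}
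\ge\frac{\ell-k_0}{n-k_0}\ln2=(1-\theta)\ln2\ge(1-\theta)\ln v_i \enspace ,
\]
as required.
\end{proof}

\section{Powersets Are Extremal up to One Example} \label{sec:extremal}

We evaluate the matching numbers of the powerset in
Section~\ref{subsec:powerset}, prove the main result in
Section~\ref{subsec:main}, and read off the worst-case gaps in
Section~\ref{subsec:gaps}.

\subsection{The Matching Numbers of the Powerset} \label{subsec:powerset}

The number of inputs in mode $A$ that have size at most $d$ and are realizable
by $P_m$ is
\[ W^A(m,d)=\sum_{k=0}^{d}w_k^A(d)\,2^k\binom{m}{k} \enspace . \]

\begin{lemma} \label{lem:powerset}
$\SMN^A(P_m)\le d$ holds if and only if $W^A(m,d)\ge2^m$. Moreover,
$W^A(m+1,d+1)\ge3W^A(m,d)$, and hence $\SMN^A(P_{m+1})\le\SMN^A(P_m)+1$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:load}(b), each $C'\seq P_m$ satisfies
$N_k(C')\ge2^{k-m}\binom{m}{k}|C'|$, with equality for $C'=P_m$. The first
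assertion now follows from~(\ref{eq:hall}). For the second one, take an input
over $m$ instances and either leave it as it is, or append the new instance
with label $0$, or append it with label $1$.
\end{proof}

The following four facts are estimates of explicit counting formulas. Their
proofs are deferred to the appendix. Asymptotic notation refers to
$m\to\infty$, the bounds in Facts 3 and 4 are uniform in $k$, and we set
\[ \nu(m)=\frac{m}{4\log^2m} \enspace . \]

\begin{description}
\item[Fact 1:]
$\SMN^{\ol{O},\ol{R}}(P_m)=\delta m+O(\log m)$ and
$\SMN^{\ol{O},R}(P_m)=\gamma m+O(\log m)$.
\item[Fact 2:]
Both $\SMN^{O,R}(P_m)$ and $\SMN^{O,\ol{R}}(P_m)$ equal $(1+o(1))\,m/\log m$.
The second number exceeds the first one by $(1+o(1))\,\nu(m)/\ln m$.
\item[Fact 3:]
Let $d=(\gamma+o(1))m$. Then $w_k^{\ol{O},R}(d)/\vp_k(m)\le e^{-\Omega(m)}$ for
all $k\le d$ with $k\notin[0.186m,0.197m]$.
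\item[Fact 4:]
Let $d=(1+o(1))\,m/\log m$ and $W^{O,R}(m,d)<2^m$. Then
$w_k^{O,R}(d)/\vp_k(m)\le e^{-\Omega(\nu(m))}$ for all $k\le d$ with
$d-k\notin[0.9\nu(m),1.1\nu(m)]$.
\end{description}

Facts 3 and 4 say that nearly all inputs have roughly the same number of
distinct entries. They supply the windows for Theorem~\ref{th:comparison}.

\subsection{The Main Result} \label{subsec:main}

\begin{theorem} \label{th:main}
There is a constant $d_0$ such that the following holds for all $d\ge d_0$ and
all modes $A\prec B$. Let $m$ be the largest integer with $\SMN^A(P_m)\le d$.
Then every concept class $C$ with $\SMN^A(C)\le d$ satisfies
\[ \SMN^B(C)\le\SMN^B(P_m)+1 \enspace . \]
\end{theorem}

\begin{proof}
Asymptotic notation refers to $d\to\infty$ and does not depend on $C$. By Facts 1
and~2, the number $m$ exists and tends to infinity. By Lemma~\ref{lem:powerset},
we have $\SMN^A(P_m)=d$. Set $M=m+1$ and $D=\SMN^B(P_m)+1$.
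Theorem~\ref{th:chain} and Fact~1 show that $d<D\le M/4$ for large $d$. Define
\[
a_k=\frac{w_k^A(d)}{\vp_k(M)}\quad(0\le k\le d)\qquad\mbox{and}\qquad
b_\ell=\frac{w_\ell^B(D)}{\vp_\ell(M)}\quad(0\le\ell\le D) \enspace .
\]
Lemma~\ref{lem:powerset} and the maximality of $m$ imply that
\begin{equation} \label{eq:sums}
\sum_ka_k=\frac{W^A(M,d)}{2^M}<1\quad\mbox{and}\quad
\sum_\ell b_\ell=\frac{W^B(M,D)}{2^M}\ge\frac32 \enspace .
\end{equation}
\begin{description}
\item[Claim 1:]
For large $d$, there are integers $0\le k_0\le k_1\le d\le\ell_0\le D$ such that
\[
\mbox{(i) }\ \ell_0-k_1\ge(\ell_0-k_0)\ln2\ ,\qquad
\mbox{(ii) }\sum_{k\notin[k_0,k_1]}\sqrt{a_k}\le\frac14\ ,\qquad
\mbox{(iii) }\sum_{\ell\ge\ell_0}b_\ell\ge\frac54 \enspace .
\]
\item[Proof of Claim 1:]
The following three cases cover all pairs $A\prec B$.
\begin{description}
\item[Case 1:] $A$ is ordered and $B$ is unordered. \\
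Then $d=o(M)$ and $D=\Theta(M)$. Choose $k_0=0$, $k_1=d$ and $\ell_0=4d$.
Condition (i) holds because $3/4>\ln2$, and the sum in (ii) is empty. Since
$w_\ell^B(D)\le\binom{M}{\ell}$, we have
$\sum_{\ell<4d}b_\ell\le2^{-M}\sum_{\ell<4d}2^\ell\binom{M}{\ell}^2=2^{-M+o(M)}$.
Now (iii) follows from~(\ref{eq:sums}).
\item[Case 2:] $A=(\ol{O},R)$ and $B=(\ol{O},\ol{R})$. \\
Then $d=(\gamma+o(1))M$ and $D=(\delta+o(1))M$. Choose $k_0=\lceil0.186M\rceil$,
$k_1=\lfloor0.197M\rfloor$ and $\ell_0=D$. Condition (i) holds because
$\frac{\delta-0.197}{\delta-0.186}>0.73>\ln2$. Condition (ii) follows from Fact~3.
For $1\le\ell\le D\le M/4$, we have
\begin{equation} \label{eq:geometric}
\frac{b_{\ell-1}}{b_\ell}\le\frac{\ell}{2(M-\ell+1)}\le\frac16 \enspace .
\end{equation}
Thus $b_D\ge\frac56\sum_\ell b_\ell\ge\frac54$, which is (iii).
\item[Case 3:] $A=(O,R)$ and $B=(O,\ol{R})$. \\
Set $\nu=\nu(M)$. By Fact~2, we have $\nu=o(d)$ and $D-d=o(\nu)$. Choose
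$k_0=\lceil d-1.1\nu\rceil$, $k_1=\lfloor d-0.9\nu\rfloor$ and $\ell_0=D$.
Condition (i) holds because $9/11>\ln2$. Condition (ii) follows from Fact~4.
Inequality~(\ref{eq:geometric}) is valid in this mode too, and it gives~(iii).
\end{description}
\end{description}
Now let $C$ be a class with $\SMN^A(C)\le d$. Suppose first that $n\le2D$, and set
$\ell=\min\{n,D\}$. Then $\ell\le n\le2\ell$ and therefore
$\lambda_\ell(C)\le\vp_\ell(n)\le1$. Remark~\ref{rem:load}(d) and
Theorem~\ref{th:chain} give $\SMN^B(C)\le D$. We may thus assume that $n>2D$.
\begin{description}
\item[Claim 2:]
$\lambda_\ell(C)\le\frac54\vp_\ell(M)$ for all $\ell_0\le\ell\le D$.
\item[Proof of Claim 2:]
If $n\le M$, then $\lambda_\ell(C)\le\vp_\ell(n)\le\vp_\ell(M)$ because $n\ge2\ell$.
Suppose that $n>M$. Fix a mapping that witnesses $\SMN^A(C)\le d$. Let $C_k$ be
the set of concepts whose input has exactly $k$ distinct entries. Each
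$k$-sample underlies at most $w_k^A(d)$ of these inputs, so that
\[ \lambda_k(C_k)\le w_k^A(d)=a_k\vp_k(M) \enspace . \]
Condition (i) implies~(\ref{eq:window}) for every $\ell\ge\ell_0$. By
Theorem~\ref{th:comparison} and~(\ref{eq:sums}), the class
$C_{k_0}\cup\ldots\cup C_{k_1}$ has load at most $\vp_\ell(M)$ at level $\ell$.
For each of the remaining $k\le d$, we apply Theorem~\ref{th:comparison} to the
window that consists of $k$ alone, and get
$\lambda_\ell(C_k)\le\sqrt{a_k}\,\vp_\ell(M)$. The claim follows from
Remark~\ref{rem:load}(c) and (ii).
\end{description}
By Claim~2 and (iii), every $C'\seq C$ satisfies
\[
\sum_{\ell=0}^{D}w_\ell^B(D)N_\ell(C')\ \ge\
\sum_{\ell=\ell_0}^{D}w_\ell^B(D)\frac{|C'|}{\lambda_\ell(C)}\ \ge\
\frac45\,|C'|\sum_{\ell=\ell_0}^{D}b_\ell\ \ge\ |C'| \enspace .
\]
According to Remark~\ref{rem:hall}, this means that $\SMN^B(C)\le D$.
\end{proof}

\subsection{The Worst-Case Gaps} \label{subsec:gaps}

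For two modes $A$ and $B$, we define
\[ g_{A,B}(d)=\sup\{\SMN^B(C):\SMN^A(C)\le d\} \enspace , \]
where $C$ ranges over all concept classes over all finite domains. For
$A\prec B$ and $d\ge d_0$, Theorem~\ref{th:main} and Lemma~\ref{lem:powerset}
confine $g_{A,B}(d)$ to two explicitly given consecutive integers.

\begin{corollary} \label{cor:gaps}
If $B\preceq A$, then $g_{A,B}(d)=d$ for all $d\ge1$. For $A\prec B$ and
$d\to\infty$, the values are as follows:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{|c|c||c|}
\hline
A & B & g_{A,B}(d) \\
\hline
\hline
(\ol{O},R) & (\ol{O},\ol{R}) & \rho\,d\pm O(\log d) \\
\hline
(O,R)\mbox{ or }(O,\ol{R}) & (\ol{O},\ol{R}) & (\delta+o(1))\,d\log d \\
\hline
(O,R)\mbox{ or }(O,\ol{R}) & (\ol{O},R) & (\gamma+o(1))\,d\log d \\
\hline
(O,R) & (O,\ol{R}) & d+\left(\frac{\ln2}{4}+o(1)\right)d/\ln^2d \\
\hline
\end{array}
\]
\end{corollary}

\begin{proof}
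The first assertion follows from Theorem~\ref{th:chain} and
Example~\ref{ex:collapse}. Let $A\prec B$ and let $m$ be as in
Theorem~\ref{th:main}. Then $\SMN^A(P_m)=d$ and
$\SMN^B(P_m)\le g_{A,B}(d)\le\SMN^B(P_m)+1$. By Facts 1 and 2, we have
$m=d/\gamma+O(\log d)$ if $A=(\ol{O},R)$, and $m=(1+o(1))\,d\log d$ if $A$ is
ordered. Inserting these values into Facts 1 and~2 for mode $B$ gives the table.
\end{proof}

\noindent
By means of Theorem~\ref{th:source}, we return to teaching:

\begin{corollary} \label{cor:teaching}
\mbox{}
\begin{enumerate}
\item
Among the classes with $\MAPTD^{O,R}(C)=\MAPTD^{\ol{O},R}(C)\le d$, the largest
value of $\MAPTD^{\ol{O},\ol{R}}(C)$ is $\rho d\pm O(\log d)$.
\item
Among the classes with $\MAPTD^{O,\ol{R}}(C)\le d$, the largest value of
$\MAPTD^{\ol{O},\ol{R}}(C)$ is $(\delta+o(1))\,d\log d$, and the largest value of
$\MAPTD^{O,R}(C)=\MAPTD^{\ol{O},R}(C)$ is $(\gamma+o(1))\,d\log d$.
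\end{enumerate}
Since $\MLETD$ and $\MAPTD$ differ by at most $1$, both statements hold for
$\MLETD$ as well.
\end{corollary}

\paragraph{Open Problems and Future Work.}
Which of the two remaining values does $g_{A,B}(d)$ take for a given $d$? Is
Theorem~\ref{th:main} true with $d_0=1$? What are the extremal classes when there
are more than two labels? The proof of the first inequality
in~(\ref{eq:pluennecke}) does not depend on the number of labels, but the proof
of Theorem~\ref{th:comparison} relies on $\ln2<1$.

\appendix

\section{Proofs of Facts 1--4}

\begin{proof}[Proof of Facts 1 and 3]
For $0\le x\le y\le1/2$ with $y>0$, set $F(y,x)=y\,h(x/y)+h(x)+x$. The standard
bounds $2^{mh(k/m)}/(m+1)\le\binom{m}{k}\le2^{mh(k/m)}$ give
\begin{equation} \label{eq:term}
\frac{2^{mF(d/m,k/m)}}{(m+1)^2}\le\binom{d}{k}2^k\binom{m}{k}\le2^{mF(d/m,k/m)}
\end{equation}
for $0\le k\le d$ and $1\le d\le m/2$. The partial derivative
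\[ F_x(y,x)=\log\frac{2(y-x)(1-x)}{x^2} \]
is strictly decreasing in $x$ and vanishes at
$\xi(y)=1+y-\sqrt{1+y^2}\in(0,y)$. Hence $\xi(y)$ is the unique maximizer of
$F(y,\cdot)$. From the identity
\[ F(y,x)=y\log\frac{y}{y-x}+\log\frac{1}{1-x}+xF_x(y,x) \enspace , \]
we see that the maximum equals
\[
G(y)=y\log\frac{1+\sqrt{1+y^2}}{y}+\log\left(y+\sqrt{1+y^2}\right)
=\frac{y\arsinh(1/y)+\arsinh(y)}{\ln2} \enspace .
\]
Let $y=d/m\in[0.1,0.5]$. In this range, $F_x$ is uniformly bounded near the
maximizer, so that rounding $m\xi(y)$ to an integer changes $mF$ by $O(1)$. The
largest term of $W^{\ol{O},\ol{R}}(m,d)$ is the last one. It follows that
\[
\log W^{\ol{O},R}(m,d)=mG(y)+O(\log m)\ ,\quad
\log W^{\ol{O},\ol{R}}(m,d)=m(h(y)+y)+O(\log m) \enspace .
\]
On $(0,1/2]$, we have $G'(y)=\arsinh(1/y)/\ln2\ge1$ and $h'(y)+1\ge1$.
By~(\ref{eq:constants}), we have $G(\gamma)=1=h(\delta)+\delta$. Fact~1 now
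follows from Lemma~\ref{lem:powerset}.

As for Fact 3, the function $F(\gamma,\cdot)$ attains its maximum $1$ only at
$\xi(\gamma)\approx0.1914$. By continuity and compactness, there is an $\eta>0$
such that $F(y,x)\le1-\eta$ whenever $|y-\gamma|\le\eta$ and
$x\in[0,y]\sm(0.186,0.197)$. For large $m$ and the values of $k$ in question,
(\ref{eq:term}) gives $\binom{d}{k}/\vp_k(m)\le2^{-\eta m}$.
\end{proof}

\begin{proof}[Proof of Facts 2 and 4]
Let $s_j$ be the number of sequences of length $j$ that are realizable by $P_m$,
and let $r_j$ be the number of repetition-free ones among them. A realizable
sequence with $k$ distinct entries has $2m-k$ realizable continuations by one
example. Therefore
\begin{equation} \label{eq:growth}
r_{j+1}=(2m-2j)\,r_j\quad\mbox{and}\quad(2m-j)\,s_j\le s_{j+1}\le2m\,s_j
\enspace .
\end{equation}
For $j\le m/2$, this implies that
$m^j\le W^{O,\ol{R}}(m,j)\le W^{O,R}(m,j)\le2(2m)^j$. The first assertion of
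Fact~2 follows from Lemma~\ref{lem:powerset}.

Now let $d=(1+o(1))\,m/\log m$. Set $\nu=\nu(m)$ and
$\nu'=\frac{d^2}{4(m-d)}=(1+o(1))\nu$. Let $t_i$ be the number of realizable
sequences of length $d$ with exactly $d-i$ distinct entries. Such a sequence is
determined by two pieces of data. The first is the repetition-free sequence of
its first occurrences. The second is the set of $i$ pairs of positions that link
each repeated entry to its first occurrence. Hence
\begin{equation} \label{eq:poisson}
t_i\le r_{d-i}\cdot\frac{(d^2/2)^i}{i!}\le r_d\cdot\frac{(\nu')^i}{i!} \enspace ,
\end{equation}
and summation gives $s_d\le r_de^{\nu'}$. On the other hand, (\ref{eq:growth})
gives $s_d/r_d\ge\prod_{j<d}(1+\frac{j}{2m})$. Since $d=o(m)$, we conclude that
\begin{equation} \label{eq:ratio}
\ln(s_d/r_d)=(1+o(1))\,\nu \enspace .
\end{equation}

To finish the proof of Fact 2, take $d=\SMN^{O,R}(P_m)$ and
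$d'=\SMN^{O,\ol{R}}(P_m)\ge d$. Up to length $m/2$, all growth factors
in~(\ref{eq:growth}) lie in $[m,2m]$. By Lemma~\ref{lem:powerset}, both $s_d$
and $r_{d'}$ therefore lie between $2^{m-1}$ and $2m\cdot2^m$. It follows that
\[
(d'-d)(\ln m+O(1))=\ln\frac{r_{d'}}{r_d}=\ln\frac{s_d}{r_d}+O(\log m)
=(1+o(1))\,\nu \enspace .
\]

Finally, let $d$ be as in Fact 4. The number $2^m\,w_k^{O,R}(d)/\vp_k(m)$ counts
the realizable sequences of length at most $d$ with exactly $k$ distinct
entries. For $k=0$, it equals $1$, and the assertion is clear. For $k=d-i\ge1$,
it is at most $d\,t_i$, because repeating the last entry maps the sequences of
any fixed length injectively to sequences of length $d$. From $s_d<2^m$,
(\ref{eq:poisson}) and~(\ref{eq:ratio}), we obtain
\[
\frac{w_k^{O,R}(d)}{\vp_k(m)}\le\frac{d\,t_i}{s_d}
\le e^{o(\nu)}\cdot e^{-\nu'}\frac{(\nu')^i}{i!} \enspace .
\]
The expression $e^{-\nu'}(\nu')^i/i!$ is the probability that a Poisson variable
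with mean $\nu'=(1+o(1))\nu$ takes the value $i$. By the Chernoff bound, it is
$e^{-\Omega(\nu)}$ for all $i\notin[0.9\nu,1.1\nu]$.
\end{proof}

\end{document}
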